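# Risk hulls are oracle inequalities: exact attainment for projection filters in Gaussian noise, and the sharp price of other noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk hull controls simultaneously the losses of a family of estimators in the inverse problem $Y=Af+\epsilon\xi$. Existing risk hull procedures reach the minimum of a hull only after it has been enlarged. We show that, for projection filters in Gaussian white noise, no enlargement is needed. For any injective compact operator, any family of projections in its singular basis, and any hull of the form squared bias plus penalty, we construct an estimator whose risk never exceeds the infimum of the hull. Conversely, for finite-dimensional projections, every attainable penalty becomes a hull after multiplication by $1+\delta$ and addition of a constant $C_\delta$ times a logarithmically weighted variance. For independent centered noise with finite variances, a hull is attained up to one additional variance term. For finite families of finite-dimensional projections and arbitrary dependence, a convex program attains its square root up to one standard deviation. Neither price can be lowered in the worst case. The upper bounds extend to filters with values in $[0,1]$, with a larger variance term.

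**Mathematics Subject Classification.** 62G05, 62G20, 62C20.

*Keywords and phrases.* Inverse problems, risk hull, exact oracle inequality, Stein equation, model selection.

## 1. Introduction

We study the recovery of an element $f$ of a Hilbert space from the observation

$$Y=Af+\epsilon\xi. \tag{1.1}$$

Here $A$ is a known injective compact operator, $\xi$ is a Gaussian white noise and $\epsilon>0$ is known. Let $(b_k,\phi_k,\psi_k)_{k\ge1}$ be the singular system of $A$. With $\theta_k=\langle f,\phi_k\rangle$ and $X_k=b_k^{-1}\langle Y,\psi_k\rangle$, the model becomes

$$X_k=\theta_k+Z_k,\qquad k\ge 1, \tag{1.2}$$

where the $Z_k$ are independent $\mathcal N(0,\sigma_k^2)$ variables and $\sigma_k=\epsilon/b_k$. We call this the *Gaussian case*. We also consider (1.2) with other noises, always writing $\sigma_k^2=\mathbb EZ_k^2<\infty$.

A filter is a sequence $\lambda\in[0,1]^{\mathbb N}$. It defines the estimator $\hat\theta_\lambda=(\lambda_kX_k)_k$, whose risk under centered noise is

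$$R(\theta,\lambda)=\sum_k(1-\lambda_k)^2\theta_k^2+\sum_k\lambda_k^2\sigma_k^2 .$$

A *projection filter* is the indicator of a set $S\subset\mathbb N$, with which we identify it.

Given a family $\Lambda$, one would like to perform as well as its best member. Minimizing an unbiased estimate of $R(\theta,\lambda)$ is the classical approach [6], but it is unstable when the $\sigma_k$ grow. Cavalier and Golubev [5] proposed to aim at a different target, which Marteau [16] carried over to spectral filters.

**Definition 1.1.** A deterministic function $V$ is a *risk hull* for $\Lambda$ if, for every $\theta\in\ell^2$,

$$\mathbb E_\theta\sup_{\lambda\in\Lambda}\big[\|\hat\theta_\lambda-\theta\|^2-V(\theta,\lambda)\big]\le0 .$$

We work with functions of the form

$$V(\theta,\lambda)=\sum_k(1-\lambda_k)^2\theta_k^2+\mathrm{pen}(\lambda), \tag{1.3}$$

where the penalty does not depend on $\theta$. The method rests on a heuristic: some estimator should have a risk not much larger than $\inf_\lambda V(\theta,\lambda)$; see [5, (2.4)]. This has been verified for particular families and particular hulls, with a loss in each case.

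Our main result is that the heuristic holds exactly for projection filters. In the Gaussian case, for every operator, every family of projections and every hull of the form (1.3), we construct an estimator $\theta^\star$ such that

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\inf_{\lambda\in\Lambda}V(\theta,\lambda),\qquad\forall\theta\in\ell^2. \tag{1.4}$$

The family need not be ordered or finite, the $b_k$ may decay at any rate, and the hull may be minimal. The estimator $\theta^\star$ applies a data-driven filter which in general lies outside $\Lambda$. This is unavoidable.

We prove a converse for finite-dimensional projections, up to a factor $1+\delta$ and a variance-type term. We also determine what becomes of (1.4) for other noises. Write $v$ for the variance of the projection estimator. The bound $V$ is replaced by:

- $V+v$ for independent centered noise;
- $(\sqrt V+\sqrt v)^2$ for arbitrary noise, when $\Lambda$ is a finite family of finite sets.

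Both expressions are sharp in the worst case. For filters that are not projections, the upper bounds remain true under a stronger condition on the penalty, stated in Section 3.

Section 2 reviews earlier work and explains the idea. The estimators are built in Section 3, and the theorems are stated in Section 4. Section 5 contains the proofs. They use two one-dimensional lemmas, which are established in Section 6.

## 2. The risk hull principle

### 2.1. Hulls and the bounds derived from them

Consider the cut-off filters $\{1,\dots,N\}$, with $\sigma_k$ of order $\epsilon k^\beta$. Set

$$\eta_N=\sum_{k\le N}(Z_k^2-\sigma_k^2),\qquad U_0(N)=\inf\{u>0:\mathbb E\eta_N\mathbf 1_{\{\eta_N\ge u\}}\le\sigma_1^2\}.$$

Under the polynomial hypothesis of [5], Theorem 2 of that paper states that

$$R(\theta,N)+(1+\alpha)U_0(N)+C_*\sigma_1^2/\alpha \tag{2.1}$$

is a hull for every $\alpha>0$. The guarantee for risk hull minimization [5, Theorem 1] is weaker. It requires $\alpha>1$ and a small $\gamma>0$, and bounds the risk by

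$$(1+\gamma)\inf_N\{R(\theta,N)+(1+\alpha)U_0(N)\}+C_*\sigma_1^2\Big(\gamma^{-4\beta-1}+\frac1{\alpha-1}\Big). \tag{2.2}$$

The same gap separates Theorems 3.2 and 4.1 of [16], where it is suggested that the condition $\alpha>1$ is too restrictive. Hulls for blockwise Stein rules are studied in [17].

Golubev [12] treats ordered filters with an arbitrary spectrum. His penalty carries a factor $1+\gamma$, and his leading constant tends to one at a logarithmic rate. Cavalier and Reiß [7] construct a hull for the family of all subsets. Their procedure doubles the penalty and loses a factor 2 in the minimax constant. They also point out the difficulty of handling dependent noise.

Model selection and aggregation give related bounds. In the direct model $\sigma_k\equiv\epsilon$, Birgé and Massart [3] treat general families with a leading constant larger than one. Exponential weighting [15] achieves $R(\theta,S)+4\epsilon^2x_S$ whenever $\sum_Se^{-x_S}\le1$; see also [1, 20]. For ordered families the remainder can be reduced to $C\epsilon^2$ [2]. The heteroscedastic bounds of [9] involve the largest noise variance, which is costly in inverse problems. These results apply to penalties of a prescribed form, and none of them turns an arbitrary hull into a risk bound.

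### 2.2. The hull as a potential

For projections, the loss is $\sum_{k\notin S}\theta_k^2+\sum_{k\in S}Z_k^2$. Hence (1.3) is a hull if and only if $\mathbb EF(Z)\le0$, where

$$F(z)=\sup_{S\in\Lambda}\Big\{\sum_{k\in S}z_k^2-\mathrm{pen}(S)\Big\}.$$

We process the observations one at a time. At step $k$ we estimate $\theta_k$, and we also produce a substitute $\zeta_k$ for the unobserved $Z_k$. We keep track of the mean of $F(\zeta_1,\dots,\zeta_k,Z_{k+1},\dots)$ over the future noise. The two outputs are chosen so that the risk at step $k$ is at most the expected decrease of this mean, plus $\min(\theta_k^2,\mathbb E\zeta_k^2)$. Summing over $k$ gives (1.4).

Averaging a target over a random future is an idea from sequential prediction. It goes back to Cover [8] and is developed in [11, 21]. There, the outcome is revealed after each prediction. Here $\theta_k$ is never revealed, and the main task is to construct the substitute $\zeta_k$. In the Gaussian case we obtain it from a differential equation driven by the solution of Stein's equation [22].

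## 3. From a hull to an estimator

### 3.1. Assumptions and construction

Let $\Lambda$ be a non-empty family of filters and let $\mathrm{pen}:\Lambda\to\mathbb R$. Put

$$w_k(\lambda)=2\lambda_k-\lambda_k^2,\qquad v(\lambda)=\sum_kw_k(\lambda)\sigma_k^2,\qquad F(z)=\sup_{\lambda\in\Lambda}\Big\{\sum_kw_k(\lambda)z_k^2-\mathrm{pen}(\lambda)\Big\}.$$

Note that $1-w_k(\lambda)=(1-\lambda_k)^2$. The function $F$ is bounded below and lower semicontinuous on $\mathbb R^{\mathbb N}$, so $\mathbb EF(Z)$ is well defined.

**Hull condition.** *The penalty satisfies*

$$\mathbb EF(Z)\le0. \tag{H}$$

For projections, $w_k(\lambda)=\lambda_k$, the quantity $v(\lambda)$ is the variance, and (H) says precisely that (1.3) is a risk hull. Any penalty with $\mathbb EF(Z)<\infty$ satisfies (H) after the addition of a constant.

Suppose that the $Z_k$ are independent, and define

$$F_0=\mathbb EF(Z),\qquad F_k(z_1,\dots,z_k)=\mathbb EF(z_1,\dots,z_k,Z_{k+1},Z_{k+2},\dots).$$

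Let $\mathcal H$ be the class of concave, non-decreasing, 1-Lipschitz functions $h$ on $[0,\infty)$ with $h(0)=0$.

**Lemma 3.1.** *Assume (H) and independence. The functions $F_k$ are finite and continuous, and $F_{k-1}(z)=\mathbb EF_k(z,Z_k)$. For every $\lambda\in\Lambda$,*

$$F_k(z_1,\dots,z_k)\ge\sum_{j\le k}w_j(\lambda)z_j^2-\mathrm{pen}(\lambda). \tag{3.1}$$

*For every $z\in\mathbb R^{k-1}$, the function $u\mapsto u-F_k(z,\sqrt u)+F_k(z,0)$ belongs to $\mathcal H$.*

A *rule* associates with each $h\in\mathcal H$ two real functions $g$ and $T$. We use two rules. Both take $g=T=0$ when $h\equiv0$.

**The Gaussian rule with variance $\sigma^2$.** Let $p$ be the $\mathcal N(0,\sigma^2)$ density. Set $m=\int h(s^2)p(s)\,ds$ and

$$r(t)=\frac1{\sigma^2\,t\,p(t)}\int_0^t\big(m-h(s^2)\big)p(s)\,ds,\qquad r(0)=\frac m{\sigma^2}. \tag{3.2}$$

We show in Section 6 that $0<r\le1$. Define $T$ and $g$ by

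$$\int_0^{T(x)}\frac{dt}{\sqrt{r(t)}}=x,\qquad g(x)=T(x)T'(x). \tag{3.3}$$

**The distribution-free rule.** Define

$$T(x)=\arg\max_{t\ge0}\Big\{2|x|\sqrt{h(t^2)}-t^2\Big\},\qquad g(x)=\mathrm{sign}(x)\sqrt{h(T(x)^2)}. \tag{3.4}$$

For $h(u)=su$, both rules give $g(x)=sx$ and $T(x)^2=sx^2$.

**The estimator.** Suppose that $\zeta_1,\dots,\zeta_{k-1}$ have been computed. Set

$$h_k(u)=u-F_k(\zeta_1,\dots,\zeta_{k-1},\sqrt u)+F_k(\zeta_1,\dots,\zeta_{k-1},0). \tag{3.5}$$

Let $(g_k,T_k)$ be the pair associated with $h_k$, and put

$$\hat\theta_k=X_k-g_k(X_k),\qquad\zeta_k=T_k(X_k). \tag{3.6}$$

We write $\theta^\star$ for this estimator when step $k$ uses the Gaussian rule with variance $\sigma_k^2$. We write $\theta^\circ$ when it uses the distribution-free rule. In both cases $\hat\theta_k=\hat\lambda_kX_k$, where $\hat\lambda_k\in[0,1]$ depends only on $X_1,\dots,X_k$.

### 3.2. Examples

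**Example 1** (constant penalty). For any family of sets, the constant $\mathbb E\sup_{S\in\Lambda}\sum_{k\in S}Z_k^2$ satisfies (H) as soon as it is finite.

**Example 2** (weighted families). Consider the Gaussian case and a family of finite sets. Let

$$s_S=\Big(\sum_{k\in S}\sigma_k^4\Big)^{1/2},\qquad\Delta_S=\max_{k\in S}\sigma_k^2,\qquad\Delta_\emptyset=0 .$$

By [14, Lemma 1], the variable $\eta_S=\sum_{k\in S}(Z_k^2-\sigma_k^2)$ exceeds $2s_S\sqrt x+2\Delta_Sx$ with probability at most $e^{-x}$. Therefore

$$\mathbb E\big(\eta_S-2s_S\sqrt x-2\Delta_Sx\big)_+\le\int_x^\infty e^{-y}\big(s_Sy^{-1/2}+2\Delta_S\big)dy\le4s_Se^{-x}.$$

For any weights $x_S\ge0$ that make the series below converge, (H) holds with

$$\mathrm{pen}(S)=v(S)+2s_S\sqrt{x_S}+2\Delta_Sx_S+4\sum_{S'\in\Lambda}s_{S'}e^{-x_{S'}}. \tag{3.7}$$

**Example 3** (spectral cut-off). For the sets $\{1,\dots,N\}$, $N\ge1$, one may use the hull (2.1) under the hypothesis of [5]. For an arbitrary spectrum, one may use (3.7) with $x_N=\log(N(N+1)s_N/\sigma_1^2)$. Its last term is then $4\sigma_1^2$.

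For this family, the past enters (3.5) through a single number. Put

$$L_k=\sup_{N\ge k}\Big\{\sum_{k<j\le N}Z_j^2-\mathrm{pen}(N)\Big\}.$$

Separating the cases $N<k$ and $N\ge k$ in the definition of $F$ gives

$$h_k(u)=\mathbb E\min\{u,(c_k-L_k)_+\},\qquad c_1=-\infty,\qquad c_{k+1}=\max\{c_k-\zeta_k^2,-\mathrm{pen}(k)\}.$$

The expectation is over $L_k$ only, and the law of $L_k$ does not depend on the data.

## 4. Oracle efficiency

Throughout this section, $V$ is given by (1.3).

**Theorem 4.1.** *In the Gaussian case, let $\Lambda$ be any family of filters and let the penalty satisfy (H). Then*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\inf_{\lambda\in\Lambda}V(\theta,\lambda),\qquad\forall\theta\in\ell^2 .$$

*In particular, this holds for every risk hull of the form (1.3) of every family of projection filters.*

Applied to (2.1), under the hypothesis of [5], the theorem gives for every $\alpha>0$

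$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\inf_N\{R(\theta,N)+(1+\alpha)U_0(N)\}+C_*\sigma_1^2/\alpha .$$

Compared with (2.2), the factor $1+\gamma$, the term $\gamma^{-4\beta-1}$ and the condition $\alpha>1$ have disappeared. In the same way, hulls for all subsets, such as the one in [7], are attained without doubling the penalty.

Example 2 yields an oracle inequality with leading constant one for every operator and every weighted family. Apart from the final constant in (3.7), each model is charged only for its own variances. In the direct model the charge is $2\epsilon^2(\sqrt{|S|x_S}+x_S)$. This improves on the term $4\epsilon^2x_S$ of [15] when $x_S>|S|$. When $x_S<|S|$, the bound of [15] is better.

For filters that are not projections, (H) forces

$$\mathrm{pen}(\lambda)\ge v(\lambda)=\sum_k\lambda_k^2\sigma_k^2+2\sum_k\lambda_k(1-\lambda_k)\sigma_k^2 .$$

The last sum need not be negligible, or even finite. Thus Theorem 4.1 does not replace the results of [12, 16] for smooth filters.

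We next show that oracle inequalities essentially come from hulls. For a finite set $S$, let

$$\tilde v(S)=\sum_{k\in S}\sigma_k^2\log\big(e\Delta_S/\sigma_k^2\big).$$

**Theorem 4.2.** *In the Gaussian case, let $\Lambda$ be a family of finite sets. Suppose that some estimator $\hat\theta$ satisfies $\mathbb E_\theta\|\hat\theta-\theta\|^2\le\mathrm{pen}(S)$ for all $S\in\Lambda$ and all $\theta$ supported in $S$. Then, for every $\delta>0$, the penalty*

$$(1+\delta)\,\mathrm{pen}(S)+C_\delta\,\tilde v(S)$$

*satisfies (H). The constant $C_\delta$ depends only on $\delta$.*

In the direct model, $\tilde v=v$. In general, Jensen's inequality gives $\tilde v(S)\le v(S)\log(e|S|\Delta_S/v(S))$. Hence $\tilde v\le Cv$ for cut-off filters with a polynomial spectrum. A direct summation gives the same bound for a geometric spectrum.

An attainable penalty is at least $v(S)$, the minimax risk on $\mathbb R^S$. So, whenever $\tilde v\le Cv$, attainable penalties and hulls coincide up to a constant factor. Where the penalty is much larger than $\tilde v$, they coincide to first order.

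For instance, let $\mathcal R$ be the minimax risk over the vectors supported in some $S\in\Lambda$. Theorems 4.1 and 4.2 give, for every operator,

$$\mathcal R\le\mathbb E\sup_{S\in\Lambda}\sum_{k\in S}Z_k^2\le(1+\delta)\mathcal R+C_\delta\sup_{S\in\Lambda}\tilde v(S).$$

We now leave the Gaussian case.

**Theorem 4.3.** *Let the $Z_k$ be independent and centered, with known laws and finite variances. For any family of filters and any penalty satisfying (H),*

$$\mathbb E_\theta\|\theta^\circ-\theta\|^2\le\inf_{\lambda\in\Lambda}\{V(\theta,\lambda)+v(\lambda)\},\qquad\forall\theta\in\ell^2 .$$

Dependent noise appears as soon as one gives up the singular basis. If $(e_k)$ is an orthonormal basis with $e_k=A^*u_k$, then the variables $X_k=\langle Y,u_k\rangle$ satisfy (1.2) with $\theta_k=\langle f,e_k\rangle$ and correlated $Z_k$. The wavelet–vaguelette decomposition [10] is of this type.

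For this setting, let $\Lambda$ be a finite family of filters supported in $\{1,\dots,n\}$. For a probability vector $\nu$ on $\Lambda$, write $w_k(\nu)=\sum_\lambda\nu_\lambda w_k(\lambda)$. Define

$$\hat\nu\in\arg\min_\nu\Big\{\sum_{k\le n}(1-w_k(\nu))^2X_k^2+2\sum_\lambda\nu_\lambda\,\mathrm{pen}(\lambda)\Big\},\qquad\theta_k^\dagger=w_k(\hat\nu)X_k. \tag{4.1}$$

Unlike risk hull minimization, (4.1) is a convex problem. For projections and $\mathrm{pen}=v$, it is Mallows model averaging [13]. For all subsets and an additive penalty, it is the nonnegative garrote [4]; see also [19]. The point of the next theorem is that (4.1) can be run with any hull and any noise.

**Theorem 4.4.** *Let $\Lambda$ be a finite family of finitely supported filters. Let $Z$ have any joint law with finite second moments, and assume (H). Then*

$$\big(\mathbb E_\theta\|\theta^\dagger-\theta\|^2\big)^{1/2}\le\min_{\lambda\in\Lambda}\Big\{\sqrt{V(\theta,\lambda)}+\sqrt{v(\lambda)}\Big\},\qquad\forall\theta\in\ell^2 .$$

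The last result shows that the form of these bounds cannot be improved.

**Proposition 4.5.**

*(i) Let $X\sim\mathcal N(\theta,1)$ and $0<\lambda\le1$. As $z\to\infty$, uniformly over estimators with $\mathbb E_0\hat\theta^2\le2e^{-z^2/2}$,*

$$\sup_\theta\big\{\mathbb E_\theta(\hat\theta-\theta)^2-(1-\lambda)^2\theta^2\big\}\ge(2\lambda-\lambda^2-o(1))z^2 .$$

*(ii) Let $\rho\ge1$ and $c<1$. There exist $n$, an i.i.d. centered noise on $\mathbb R^n$, and a constant penalty satisfying (H) for the family of singletons, with the following properties. One has $\mathrm{pen}/v=\rho$, and every estimator has risk at least $c(\mathrm{pen}+v)$ at some vector with one non-zero coordinate.*

*(iii) With a centered dependent noise, the same holds with the lower bound $c(\sqrt{\mathrm{pen}}+\sqrt v)^2$ and with $\mathrm{pen}/v$ arbitrarily close to $\rho$.*

*(iv) In the Gaussian case, there is a family of two projections and a hull (1.3) for which no estimator $\hat\theta_{\hat\lambda}$ with data-driven $\hat\lambda\in\Lambda$ satisfies (1.4).*

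To interpret (i), take $\Lambda=\{0,\lambda\}$ and $w\in[0,1]$, and set $\mathrm{pen}(0)=2e^{-z^2/2}$ and $\mathrm{pen}(\lambda)=\mathrm{pen}(0)+wz^2$. This penalty satisfies (H) with $w$ in place of $2\lambda-\lambda^2$. Theorem 4.1 therefore fails for every smaller weight, even if a fixed multiple of $v$ is added to the bound.

We end with a remark on implementation. The estimators $\theta^\star$ and $\theta^\circ$ require the expectations $F_k$, which can be simulated in the same way as $U_0$. Our theorems concern the exact expectations, and we do not analyze the simulation error. The estimator $\theta^\dagger$ requires only the penalty.

## 5. Proofs

We use the following standard bounds, for $\xi\sim\mathcal N(0,1)$ and $u\ge0$:

$$\mathbb P(\xi^2\ge u)\le e^{-u/2},\qquad\mathbb E(\xi^2-u)_+\le2e^{-u/2}. \tag{5.1}$$

### 5.1. Proof of Lemma 3.1

Since $0\le w_j\le1$, we have, for each $\lambda\in\Lambda$,

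$$\sum_{j\le k}w_j(\lambda)z_j^2-\mathrm{pen}(\lambda)\le F(z_1,\dots,z_k,Z_{k+1},\dots)\le F(Z)+\sum_{j\le k}z_j^2 .$$

Taking expectations proves finiteness and (3.1). In the same way, $|F_k(z)-F_k(z')|\le\sum_{j\le k}|z_j^2-z_j'^2|$, which gives continuity. The recursion follows from independence and Fubini's theorem.

As a function of $u=z_k^2$, the function $F$ is a supremum of affine functions with slopes in $[0,1]$. Hence $u\mapsto F_k(z,\sqrt u)$ is convex, non-decreasing and 1-Lipschitz. The last assertion follows. $\square$

### 5.2. Proof of Theorems 4.1 and 4.3

Set $\kappa=0$ for Theorem 4.1 and $\kappa=1$ for Theorem 4.3. Let $\mathcal F_k$ be the $\sigma$-field generated by $X_1,\dots,X_k$, and let $M_k=F_k(\zeta_1,\dots,\zeta_k)$.

The function (3.5) is jointly continuous in $u$ and $\zeta_1,\dots,\zeta_{k-1}$, so both rules produce $\mathcal F_k$-measurable variables. By Lemmas 6.1 and 6.2, $|\zeta_k|\le|X_k|$. Thus $M_k$ is integrable.

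From (3.5) and Lemma 3.1,

$$\begin{aligned}
M_k&=F_k(\zeta_1,\dots,\zeta_{k-1},0)+\zeta_k^2-h_k(\zeta_k^2),\\
M_{k-1}&=F_k(\zeta_1,\dots,\zeta_{k-1},0)+\mathbb E\big[Z_k^2-h_k(Z_k^2)\,\big|\,\mathcal F_{k-1}\big].
\end{aligned}$$

Given $\mathcal F_{k-1}$, the function $h_k$ is fixed and $Z_k$ keeps its law. The quantity $D$ defined in (6.1) is therefore equal to $\mathbb E_\theta[M_{k-1}-M_k\mid\mathcal F_{k-1}]$. Applying Lemma 6.1 or Lemma 6.2 conditionally, and then taking expectations, we get

$$\mathbb E_\theta(\hat\theta_k-\theta_k)^2\le\mathbb E_\theta[M_{k-1}-M_k]+\min\big\{\theta_k^2,\ \mathbb E_\theta\zeta_k^2+\kappa\sigma_k^2\big\}.$$

Fix $\lambda\in\Lambda$ and write $w_k=w_k(\lambda)$. Bound the minimum by the average of its two terms with weights $1-w_k$ and $w_k$. Summing over $k\le n$ gives

$$\sum_{k\le n}\mathbb E_\theta(\hat\theta_k-\theta_k)^2\le F_0+\mathbb E_\theta\Big[\sum_{k\le n}w_k\zeta_k^2-M_n\Big]+\sum_k(1-\lambda_k)^2\theta_k^2+\kappa v(\lambda).$$

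By (H), $F_0\le0$. By (3.1), the bracket is at most $\mathrm{pen}(\lambda)$. Let $n\to\infty$ and take the infimum over $\lambda$. $\square$

### 5.3. Proof of Theorem 4.2

We plant a slightly reduced copy of the noise as a signal, and show that it cannot be estimated. The comparison of a planted object with a posterior sample is in the spirit of [18].

The family $\Lambda$ is countable. By monotone convergence we may suppose that it is finite, with all its sets contained in $\{1,\dots,n\}$. Let $\omega\sim\mathcal N(0,I_n)$, and let $S=S(\omega)\in\Lambda$ be any measurable selection. It suffices to prove that

$$\mathbb E\sum_{k\in S}\sigma_k^2\omega_k^2\le(1+\delta)\,\mathbb E\,\mathrm{pen}(S)+C_\delta\,\mathbb E\tilde v(S). \tag{5.2}$$

Indeed, (H) follows by choosing for $S$ the maximizer in the definition of $F$.

*The prior.* Fix $\tau\in(0,1/4)$. Below, $C_\tau$ denotes constants that depend only on $\tau$. Write $\Delta=\Delta_S$ and, for $k\in S$, set

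$$\ell_k=16\tau^{-2}\log(e\Delta/\sigma_k^2).$$

Then

$$e^{-\tau\ell_k/2}\le e^{-\tau^2\ell_k/16}\le\sigma_k^2/\Delta. \tag{5.3}$$

Let $B$ be an independent Bernoulli variable with $\mathbb P(B=0)=\tau$. Put $I=\{k\in S:\omega_k^2\ge\ell_k\}$ if $B=1$, and $I=\emptyset$ otherwise. Define

$$\mu_k=\sqrt{1-2\tau}\;\omega_k\mathbf 1_{\{k\in I\}},\qquad\theta_k=\sigma_k\mu_k .$$

The normalized data are $x=\mu+\xi$, with an independent $\xi\sim\mathcal N(0,I_n)$. The remaining coordinates carry no information on $\theta$.

Draw $(\omega',B')$ from the posterior law given $x$, conditionally independently of $(\omega,B)$. Primes denote the associated quantities, and $\xi'=x-\mu'$. The two copies are exchangeable. In particular, $\xi'$ is standard Gaussian and independent of $(\omega',B')$.

Since $\theta$ is supported in $S$, the Bayes risk is at most $\mathbb E\,\mathrm{pen}(S)$. This reads

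$$\mathbb E\|\theta\|^2-\mathbb E\langle\theta,\theta'\rangle\le\mathbb E\,\mathrm{pen}(S). \tag{5.4}$$

*An exponential moment.* Define

$$\Gamma=\sum_{k\in I}\Big[\frac{1-\tau}2\,\omega_k'^2\,\mathbf 1_{\{\omega_k'^2\ge\ell_k\}}-\mu_k'x_k+\frac{\mu_k'^2}2\Big].$$

The posterior has a density proportional to $\exp(\langle\mu',x\rangle-\|\mu'\|^2/2)$ with respect to the prior. Its normalizing constant is at least $\tau$, because $\mu'=0$ with prior probability at least $\tau$.

When this density is multiplied by $e^\Gamma$, the likelihood factors with $k\in I$ cancel. For $k\notin I$ we have $x_k=\xi_k$, so the other factors have mean one over $\xi$. Under the prior, the $\omega_k'$ are independent standard Gaussian variables, and (5.1) gives

$$\mathbb E\big[e^{(1-\tau)\xi_1^2/2}\,\mathbf 1_{\{\xi_1^2\ge\ell\}}\big]=\tau^{-1/2}\,\mathbb P(\xi_1^2\ge\tau\ell)\le\tau^{-1/2}e^{-\tau\ell/2}.$$

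Using (5.3), we obtain, when $S\ne\emptyset$,

$$\mathbb E[e^\Gamma\mid\omega,B]\le\tau^{-1}\prod_{k\in I}\big(1+\tau^{-1/2}e^{-\tau\ell_k/2}\big)\le\tau^{-1}\exp\big(\tau^{-1/2}v(S)/\Delta\big).$$

Now $\Gamma_+\le\log(1+e^\Gamma)$ and $v(S)\ge\Delta$. Jensen's inequality yields

$$\mathbb E[\Delta\Gamma_+]\le C_\tau\,\mathbb Ev(S). \tag{5.5}$$

*The overlap.* Consider the event $\mathcal A=\{\Delta\le\Delta'\}$. The terms of $\Gamma$ with $k\notin I'$ are non-negative. On $\mathcal A$, for $k\in I\cap I'$, we have $\omega_k'^2\ge\ell_k'\ge\ell_k$. Since $x_k=\mu_k'+\xi_k'$, the corresponding term equals

$$\frac\tau2\omega_k'^2-\mu_k'\xi_k'\ \ge\ \frac\tau4\omega_k'^2-\frac{\xi_k'^2}\tau\ \ge\ \frac\tau8\omega_k'^2-\frac1\tau\Big(\xi_k'^2-\frac{\tau^2\ell_k'}8\Big)_+ .$$

For these indices $\sigma_k^2\le\Delta\le\Delta'$. Hence

$$\mathbf 1_{\mathcal A}\sum_{k\in I\cap I'}\theta_k'^2\le\frac8\tau\,\Delta\Gamma_++\frac8{\tau^2}\,\Delta'\sum_{k\in I'}\Big(\xi_k'^2-\frac{\tau^2\ell_k'}8\Big)_+ .$$

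By (5.1), (5.3) and (5.5), the right-hand side has mean at most $C_\tau\mathbb Ev(S)$. Exchangeability and the inequality $2|ab|\le\tau a^2+b^2/\tau$ then give

$$\mathbb E\langle\theta,\theta'\rangle\le2\,\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{k\in I\cap I'}|\theta_k\theta_k'|\Big]\le\tau\,\mathbb E\|\theta\|^2+C_\tau\,\mathbb Ev(S). \tag{5.6}$$

*Conclusion.* By the definition of $I$,

$$\mathbb E\|\theta\|^2\ge(1-\tau)(1-2\tau)\Big(\mathbb E\sum_{k\in S}\sigma_k^2\omega_k^2-16\tau^{-2}\,\mathbb E\tilde v(S)\Big).$$

Combine this with (5.4), (5.6) and $v\le\tilde v$. Choosing $\tau$ so that $(1-\tau)^2(1-2\tau)\ge(1+\delta)^{-1}$ proves (5.2). $\square$

### 5.4. Proof of Theorem 4.4

Write $\hat w_k=w_k(\hat\nu)$, $a_k=1-\hat w_k$ and $\hat P=\sum_\lambda\hat\nu_\lambda\mathrm{pen}(\lambda)$. The estimation error is $d_k=\theta_k^\dagger-\theta_k=Z_k-a_kX_k$.

Fix $\lambda\in\Lambda$ and let $w_k=w_k(\lambda)$. The first-order condition for (4.1) in the direction of $\lambda$, and the definition of $F$, give respectively

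$$\mathrm{pen}(\lambda)-\hat P\ge\sum_ka_kX_k^2(w_k-\hat w_k),\qquad F(Z)\ge\sum_k\hat w_kZ_k^2-\hat P .$$

Eliminate $\hat P$ and add $\sum_k(1-w_k)\theta_k^2$ to both sides. After regrouping,

$$V(\theta,\lambda)+F(Z)\ge\sum_k(1-w_k)\big[\theta_k^2+\hat w_k(Z_k^2-a_kX_k^2)\big]+\sum_kw_k\big[\hat w_kZ_k^2+a_k^2X_k^2\big].$$

By the identity (6.4) below, the first bracket is at least $d_k^2$. The second is at least $(d_k-Z_k)^2$. Taking expectations and using (H), we find

$$\mathbb E_\theta\sum_k\big[(1-w_k)d_k^2+w_k(d_k-Z_k)^2\big]\le V(\theta,\lambda).$$

Finally, decompose

$$\big(\sqrt{1-w_k}\,d_k,\ \sqrt{w_k}\,d_k\big)=\big(\sqrt{1-w_k}\,d_k,\ \sqrt{w_k}\,(d_k-Z_k)\big)+\big(0,\ \sqrt{w_k}\,Z_k\big),$$

and apply the triangle inequality in $L^2(\mathbb P_\theta;\ell^2\times\ell^2)$. The last vector has norm $\sqrt{v(\lambda)}$. $\square$

### 5.5. Proof of Proposition 4.5

(i) Let $z>1$ and take $\theta=z-\sqrt z$. On $\{X\le z\}$, the likelihood ratio $e^{\theta X-\theta^2/2}$ is at most $e^{z^2/2}$. Hence $\mathbb E_\theta\hat\theta^2\mathbf 1_{\{X\le z\}}\le2$, and

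$$\big(\mathbb E_\theta(\hat\theta-\theta)^2\big)^{1/2}\ge\theta\,\mathbb P_\theta(X\le z)^{1/2}-\sqrt2=(1-o(1))z .$$

The claim follows.

(ii) Let $z\ge1$ and $\delta\in(0,1)$. Let $W_1,\dots,W_n$ be i.i.d., equal to $z$ with probability $\delta$ and to $-1$ otherwise. Let $\theta$ have a single non-zero coordinate, equal to $1+z$, at a uniformly distributed position $J$. We observe $X=\theta+W$.

The event $\{W_J=-1\}$ coincides with $\{X\in\{-1,z\}^n\}$. On this event, the posterior law of $J$ is uniform on the $N$ coordinates where $X$ equals $z$, and $N-1$ is binomial with parameters $n-1$ and $\delta$. The posterior variance of $\theta$ is $(1+z)^2(1-1/N)$, and $1/N$ has conditional mean at most $1/(n\delta)$. The Bayes risk is thus at least

$$(1-\delta)(1+z)^2\Big(1-\frac1{n\delta}\Big). \tag{5.7}$$

Take $Z=W$, $z=\rho$ and $\delta=1/(1+z)$. The noise is centered, $v=z$, and $\mathrm{pen}=z^2$ satisfies (H). As $n\to\infty$, (5.7) tends to $z^2+z=\mathrm{pen}+v$.

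(iii) Take $z=\sqrt\rho$. Let $B$ be an independent Bernoulli variable with mean $q\in(0,1)$, and set

$$Z_k=BW_k+(1-B)a,\qquad a=-\frac{q\,\mathbb EW_1}{1-q}.$$

This noise is centered, and $\mathrm{pen}=qz^2+(1-q)a^2$ satisfies (H). Even if $B$ is revealed, the Bayes risk is at least $q$ times (5.7).

Let $n\to\infty$, and then $q,\delta\to0$. The ratios $\mathrm{pen}/q$ and $v/q$ tend to $z^2$ and $1$, while the lower bound divided by $q$ tends to $(z+1)^2$.

(iv) Take $\sigma_1=\sigma_2=1$, $\Lambda=\{\{1\},\{2\}\}$ and $\mathrm{pen}\equiv2$, so that (H) holds. For $M>0$, consider $\theta=(M,M+1)$ and $\theta=(M+1,M)$. At both points $\inf_\lambda V=M^2+2$.

These points are at distance $\sqrt2$. At one of them, any selection rule discards the larger coordinate with probability at least $\mathbb P(\xi>1/\sqrt2)>1/5$. Its risk there is at least $M^2+(2M+1)/5$, which exceeds $M^2+2$ for $M\ge5$. $\square$

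## 6. One-dimensional rules

In this section $X=\theta+Z$, where $\theta\in\mathbb R$ and $Z$ is centered with variance $\sigma^2$. For $h\in\mathcal H$ and the pair $(g,T)$ associated with it, put

$$D=\mathbb E\big[Z^2-h(Z^2)\big]-\mathbb E\big[T(X)^2-h(T(X)^2)\big]. \tag{6.1}$$

The error of the estimator $X-g(X)$ is $Z-g(X)$. If $h\equiv0$, then $g=T=0$ and $D=\sigma^2$, so both lemmas below are immediate. We assume from now on that $h\not\equiv0$. Then $h(u)>0$ for all $u>0$, by concavity and monotonicity.

**Lemma 6.1.** *The Gaussian rule is well defined, with $|T(x)|\le|x|$ and $0\le g(x)/x\le1$. If $Z\sim\mathcal N(0,\sigma^2)$, then*

$$\mathbb E(Z-g(X))^2=D+\mathbb E\big[T(X)^2-\sigma^2T'(X)^2\big]\le D+\min\{\theta^2,\ \mathbb ET(X)^2\}.$$

*Proof.* Let $Z'$ be an independent copy of $Z$. For $t>0$,

$$\int_0^t\big(m-h(s^2)\big)p(s)\,ds=\frac12\,\mathbb E\Big[\big(h(Z'^2)-h(Z^2)\big)\mathbf 1_{\{|Z|\le t<|Z'|\}}\Big],$$

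because the contribution of the event $\{|Z|\le t,\ |Z'|\le t\}$ vanishes by symmetry.

The right-hand side is positive, since $h$ is continuous and non-decreasing and $h(t^2)>h(0)$. As $h$ is 1-Lipschitz, it is at most its value for $h(u)=u$, which is

$$\int_0^t(\sigma^2-s^2)p(s)\,ds=\sigma^2tp(t).$$

Thus $r$ is even and continuous, with $0<r\le1$. It follows that $T$ is an odd $C^1$ bijection of $\mathbb R$, with $T'=\sqrt{r(T)}\in(0,1]$. This gives the bounds on $T$ and $g$.

The function $\varphi(t)=t\,r(t)$ is $C^1$ and solves Stein's equation

$$\sigma^2\varphi'(t)-t\varphi(t)=m-h(t^2).$$

Moreover $g^2=T\varphi(T)$. Differentiating at $x\ne0$ and dividing by $g=TT'$, we get $2g'=r(T)+\varphi'(T)$. Hence

$$2\sigma^2g'-g^2=\sigma^2T'^2+m-h(T^2). \tag{6.2}$$

By continuity, $g$ is $C^1$ and (6.2) holds on all of $\mathbb R$. It also shows that $g'$ grows at most quadratically. Gaussian integration by parts [23] gives $\mathbb EZg(X)=\sigma^2\mathbb Eg'(X)$. With (6.2),

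$$\mathbb E(Z-g(X))^2=\sigma^2-m+\mathbb Eh(T(X)^2)-\sigma^2\,\mathbb ET'(X)^2 .$$

This is the stated identity.

It remains to prove that

$$\mathbb ET(X)^2-\sigma^2\,\mathbb ET'(X)^2\le\theta^2. \tag{6.3}$$

Let $G(x)=T(x)^2/x$, with $G(0)=0$. This function is odd and $C^1$, and

$$G'(x)=T'(x)^2-\big(T'(x)-T(x)/x\big)^2 .$$

So $-1\le G'\le T'^2\le1$. Since $\mathbb EG(Z)=0$, we have $|\mathbb EG(\theta+Z)|\le|\theta|$. A second integration by parts gives

$$\mathbb ET(X)^2=\mathbb E[XG(X)]=\theta\,\mathbb EG(X)+\sigma^2\,\mathbb EG'(X)\le\theta^2+\sigma^2\,\mathbb ET'(X)^2,$$

which is (6.3). $\square$

The second lemma uses an elementary identity. For all real $a$, $\theta$ and $Z$, with $X=\theta+Z$,

$$(Z-aX)^2=a\theta^2+(1-a)(Z^2-aX^2). \tag{6.4}$$

**Lemma 6.2.** *The distribution-free rule is well defined, with $T(x)\le|x|$ and $0\le g(x)/x\le1$. For every centered $Z$ with variance $\sigma^2$,*

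$$\mathbb E(Z-g(X))^2\le D+\min\{\theta^2,\ \mathbb ET(X)^2+\sigma^2\}.$$

*Proof.* Clearly $T(0)=g(0)=0$. Let $x\ne0$, and consider the continuous concave function

$$u\mapsto2|x|\sqrt{h(u)}-u .$$

It tends to $-\infty$ because $h(u)\le u$. It is positive for small $u>0$ because $h(u)\ge h(1)u$ on $[0,1]$. So it has a positive maximizer.

If there were two maximizers, $\sqrt h$ would be affine with positive slope between them. Then $h$ would be strictly convex there, which is impossible. Hence $u=T(x)^2$ is unique. Comparing the maximizers for two values of $|x|$ shows that $|g|$ is non-decreasing in $|x|$. Thus $g$ is non-decreasing.

Put $a=g(x)/x>0$. By maximality of $u$, for all $y\ge0$,

$$h(y)\le\Big(|g(x)|+\frac{y-u}{2|x|}\Big)^2=h(u)+a(y-u)+\frac{(y-u)^2}{4x^2}.$$

Apply this at $u+s(y-u)$, use the concavity of $h$, and let $s\downarrow0$. The quadratic term disappears:

$$h(y)\le h(u)+a(y-u),\qquad\forall y\ge0. \tag{6.5}$$

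For $y=0$ this reads $au\le h(u)$. Since $h(u)\le u$ and $h(u)=a^2x^2$, we deduce that $a\le1$ and $u\le ax^2$. This proves the bounds on $T$ and $g$.

Now take $x=X$ and $y=Z^2$. By (6.4), the inequality $u\le aX^2$ and (6.5),

$$(Z-g(X))^2\le\theta^2+(1-a)(Z^2-u)\le\theta^2+\big[Z^2-h(Z^2)\big]-\big[u-h(u)\big].$$

The inequality between the two extreme terms also holds when $X=0$, since then $u=0$ and $Z=-\theta$. Taking expectations gives the bound $D+\theta^2$.

For the other bound, note that $g$ is non-decreasing and $Z$ is centered. Hence

$$\mathbb EZg(X)=\mathbb E\big[Z\big(g(\theta+Z)-g(\theta)\big)\big]\ge0 .$$

Since $g^2=h(T^2)$ and $Z^2\ge h(Z^2)$, we conclude that

$$\mathbb E(Z-g(X))^2\le\sigma^2+\mathbb Eh(T(X)^2)\le\sigma^2+\mathbb ET(X)^2+D .\qquad\square$$
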